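# Every Non-Atomic Doubling Measure Is Exactly Uniform after a Change of Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the doubling condition with constant one, on which the closest point analysis of distribution regression is built. First, we prove that every non-atomic doubling probability measure on a compact metric space satisfies it with equality after a change of metric: every ball of radius $r\le1$ has mass exactly $r^D$. This replaces the two-sided bounds of the Macías–Segovia normalization theorem by an identity. Then, we show that the inequality alone can be obtained by an arbitrarily small perturbation of a snowflaked metric when the lower dimension is larger than one. It cannot be obtained below dimension one, and the snowflake cannot be omitted. Finally, we classify the spaces that carry such measures, up to homeomorphism and up to quasisymmetry.

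## I. Introduction

In distribution regression, labelled inputs $P_1,\dots,P_m$ are drawn from a meta distribution $\mu$ on a metric space $(X,\rho)$ of distributions. The value $f(P)$ at a new input is predicted from the labels of nearby inputs. The quality of the prediction is governed by the small ball probability
$$V(x,r)=\mu(B(x,r)).$$
Póczos, Rinaldo, Singh and Wasserman [2], following Kpotufe [3], assume that
$$V(x,R)\le C_0\,(R/r)^d\,V(x,r)\qquad(x\in X,\ 0<r\le R).\tag{1}$$
Ramazanli [1] develops a geometry of the closest point from (1) with $C_0=1$ and $V(x,1)=1$.

Setting $C_0=1$ is a substantial assumption. It turns (1) into the Bishop–Gromov inequality and forces $V(x,\cdot)$ to be locally Lipschitz. This excludes, for example, every nontrivial compact ultrametric space. The equality case is
$$V(x,r)=r^D\qquad(x\in X,\ 0\le r\le1),\tag{2}$$
and measures whose ball masses do not depend on the centre are extremely rigid in Euclidean space. It is therefore natural to ask which spaces and measures this geometry describes.

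In this paper we answer that question.

- Every doubling measure without atoms satisfies (2) in a new metric with the same topology. The measure is unchanged, and neighbour ranks change by at most a constant factor (Theorem 1).
- For $0<\alpha<1$, an arbitrarily small perturbation of $\rho^\alpha$ gives $C_0=1$ when $\mu$ has lower dimension larger than one for $\rho^\alpha$. The threshold is sharp, and the statement is false for $\alpha=1$ (Theorem 2).
- A compact metrizable space admits a metric and a fully supported measure satisfying (2) if and only if it is finite dimensional and has no isolated point (Corollary 1).

Thus ball masses need not detect boundary points, branch points or changes of topological dimension.

The rank $V(x,\rho(x,y))$ shows where the difficulty lies. If spheres have measure zero, it is uniformly distributed in $y$ for each $x$. But it is not symmetric, and symmetrizing it destroys uniformity. We need one symmetric function that satisfies an equation for every centre and every radius, and that is regular enough to give the triangle inequality.

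## II. Related work

Vol'berg and Konyagin [4] proved that every compact doubling space carries a doubling measure. The closest earlier result is due to Macías and Segovia [5]; see also [6, Ch. 14]. For a non-atomic doubling measure it gives a metric with $C^{-1}r^D\le V(x,r)\le Cr^D$. Theorem 1 obtains $C=1$.

Measures whose ball masses do not depend on the centre were studied by Christensen [7], and they are central to Preiss's density theorem [8]. Kirchheim and Preiss [9] proved that in Euclidean space their supports are real analytic varieties. Bate [10] proved that exactly three metric measure spaces satisfy $V(x,r)=r$ for all $r>0$. Corollary 1 shows that for large exponents there is no comparable topological rigidity.

Condition (1) with $C_0=1$ amounts to annular decay with exponent one. Decay with some positive exponent holds in length spaces and related spaces [11], [12]. Theorem 2 needs no connectivity. Soria and Tradacete [13] showed that a doubling constant is always at least $2$, so $C_0=1$ forces $d\ge1$.

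Several ingredients below are borrowed. The averaging kernel in Lemma 1 is Coifman's [14]. Adjusting one degree of a weighted graph along an odd cycle is a standard device in matching theory. Alternating random steps with exact repairs is in the spirit of iterative absorption [15], and the rapidly shrinking scales are those of a Nash iteration. The density martingale in Theorem 2 follows an idea of Shmerkin and Suomala [16].

## III. Preliminaries

Throughout, $(X,\rho)$ is a compact metric space of diameter $1$, $\mu$ is a Borel probability measure with full support, and balls are closed. Constants $c,C$, and those in $\asymp$, depend only on the constants in the hypotheses unless we say otherwise.

**Definition 1.** The measure $\mu$ is *doubling* if (1) holds for some $C_0,d$. It is *exactly doubling* if (1) holds with $C_0=1$ and some $d$. It is *$D$-uniform* if (2) holds. It has *lower exponent* $a>0$ if
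$$V(x,r)\le C(r/R)^aV(x,R)\qquad(x\in X,\ 0<r\le R\le\operatorname{diam}X).$$

We use the following standard facts [5], [6].

- A doubling measure has atoms only at isolated points.
- If $\mu$ is doubling, an $r$-separated subset of a ball of radius $R\ge r$ has at most $C(R/r)^d$ points.
- A doubling measure has a lower exponent if and only if $X$ is *uniformly perfect*. This means that for some $c>0$, every $x$ and every $0<r\le1$, there is a $y$ with $cr\le\rho(x,y)\le r$.
- A metric $\sigma$ is *quasisymmetric* to $\rho$ if $\sigma(x,y)/\sigma(x,z)\le\omega(\rho(x,y)/\rho(x,z))$ for some homeomorphism $\omega$ of $[0,\infty)$. This equivalence relation preserves doubling measures and uniform perfectness.

We also use two probabilistic tools [17]. McDiarmid's inequality states that if changing the $i$-th of finitely many independent variables changes $Z$ by at most $c_i$, then $\mathbb P(|Z-\mathbb EZ|>t)\le2\exp(-2t^2/\sum c_i^2)$. The Lovász local lemma concerns finitely many events of probability at most $p$, each mutually independent of all but $k$ others. If $ep(k+1)\le1$, they can all be avoided.

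Let $X^*=\{(x,y):x\ne y\}$. For a symmetric function $F$ on $X^*$, put
$$[F]=\sup\Big\{|F(x,y)-F(x',y)|\,\frac{\rho(x,y)}{\rho(x,x')}\ :\ 0<\rho(x,x')\le\tfrac12\rho(x,y)\Big\}.$$
Suppose $|F|\le1$ and $[F]\le\Lambda$, where $\Lambda\ge1$. Suppose also that $F$ is constant on $\{\rho<r/K\}$ and zero on $\{\rho>Kr\}$, and extend it to the diagonal by that constant. Then for all $x,x',y$,
$$|F(x,y)-F(x',y)|\le8K\Lambda\,\frac{\rho(x,x')}r\,\mathbf 1\{y\in B(x,Kr)\cup B(x',Kr)\}.\tag{3}$$
This is trivial if $\rho(x,x')\ge r/(4K)$. Otherwise, either $\rho(x,y)<r/(2K)$ and the difference is zero, or the seminorm applies.

## IV. Main Results

**Problem setup:** Given $(X,\rho,\mu)$, find a symmetric function $u$, comparable to the rank $V(x,\rho(x,y))$, such that every *row* $u(x,\cdot)$ is uniformly distributed under $\mu$ and some power of $u$ is a metric.

We first solve a relaxed problem, in which each pair of points receives a probability distribution of log-distances. We call such a solution a *blur*. The following procedure shrinks these distributions to points, while keeping the laws of all rows equal to one another.

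> **Sample and Repair**
>
> **Input:** $(X,\rho,\mu)$ and a small $h_0>0$.
>
> 1. Build a blur $G_0$.
> 2. **for** $j=0,1,2,\dots$
> 3. &emsp; Draw $F_j(x,y)$ from $G_j(x,y,\cdot)$, continuously in $(x,y)$.
> 4. &emsp; Spread each $F_j(x,y)$ over an interval of radius $h_j$.
> 5. &emsp; Repair the rows along triangles, obtaining a blur $G_{j+1}$.
> 6. &emsp; $h_{j+1}\leftarrow h_j^2$.
>
> **Output:** $u=H(\lim_jF_j)$, where $H$ is the common distribution function of the limiting rows.

**Theorem 1.** *Let $\mu$ be doubling and have no atoms. There are a continuous symmetric function $u:X\times X\to[0,1]$ and a number $D_0=D_0(C_0,d)$ such that:*

1. *$\mu\{y:u(x,y)\le t\}=t$ for every $x\in X$ and $t\in[0,1]$;*
2. *$u(x,y)\asymp V(x,\rho(x,y))$;*
3. *$\sigma=u^{1/D}$ is a metric for every $D\ge D_0$.*

*In particular, $\sigma$ induces the topology of $X$, and $\mu$ is $D$-uniform for $\sigma$.*

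*Proof.* We begin with the normalization of [5]. By doubling, $V(x,\rho(x,y))+V(y,\rho(x,y))$ is a quasi-metric comparable to $V(x,\rho(x,y))$. For some $Q\ge1$, its $Q$-th root is comparable to a metric [6, Prop. 14.5]. This metric induces the same topology, because $\mu$ has no atoms and $V(x,r)\ge r^d/C_0$ for $r\le1$.

For $0<t<1$, the set $\{y:V(x,\rho(x,y))\le t\}$ has mass at most $t$. It contains $B(x,R/2)$, where $R=\sup\{r:V(x,r)\le t\}>0$. Since $V(x,2R)>t$, its mass is at least $ct$. Replacing $\rho$ by the new metric, scaled to diameter $1$, we may assume
$$V(x,r)\asymp r^Q\qquad(0<r\le1).$$
Statement 2 now reads $u\asymp\rho^Q$. Write $\ell=Q\log\rho\le0$.

A *blur of grade $h$* is a symmetric family $G(x,y,\cdot)$, $(x,y)\in X^*$, of distribution functions on $(-\infty,0]$ with the following properties. They involve parameters $A$, $b$, $\lambda\ge h$ and $\eta\ge16h\lambda^{-3}$.

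- **(B1)** $G(x,y,\cdot)$ has a density that is at least $\lambda$ on a closed interval $J(x,y)$ and zero elsewhere. This interval has length at least $2h$ and lies within distance $A$ of $\ell(x,y)$.
- **(B2)** $[G(\cdot,\cdot,\tau)]\le h^{-20}$ for all $\tau\le0$.
- **(B3)** $\int G(x,y,\tau)\,d\mu(y)=H(\tau)$ for all $x$ and $\tau\le0$. Here $H$ does not depend on $x$ and has density between $e^\tau/b$ and $be^\tau$.
- **(B4)** For all $x$ and $\tau\le0$,
$$(\mu\otimes\mu)\{(y,z):\tau\in J(x,y)\cap J(y,z)\cap J(z,x)\}\ge\eta e^{2\tau}.$$

We need three lemmas, which are proved after the theorem.

**Lemma 1.** *There are constants $A_1,h_*>0$ and a family $G_0$ that is a blur of grade $h$, with $A=A_1$ and $b=1$, for every $h\le h_*$.*

**Lemma 2.** *Let $G$ be a blur of sufficiently small grade $h$, with $A\le A_1+1$ and $b\le2$. There is a symmetric $F$ with $F(x,y)\in J(x,y)$ and $[F]\le Ch^{-21}$ such that, for all $x$ and $\tau\le0$,*
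$$|\mu\{y:F(x,y)\le\tau\}-H(\tau)|\le Ch^9e^\tau,\tag{4}$$
$$T(x,\tau):=\iint w(x,y)\,w(y,z)\,w(z,x)\,d\mu(y)\,d\mu(z)\ge h^4e^{2\tau},\tag{5}$$
*where $w=(1-|F-\tau|/h)_+$.*

**Lemma 3.** *In the setting of Lemma 2, there is a blur of grade $h^2$ with intervals $[F-h,F+h]\cap(-\infty,0]$ and parameters $A+h$ and $be^h$. Its row law is the law of $-|W+h\zeta|$, where $W\sim H$ and $\zeta$ is independent and uniform on $[-1,1]$.*

Choose the constant $h_0$ small enough for the three lemmas, and so that $\sum_jh_j\le\log2$. The procedure can then be run indefinitely. It gives $|F_{j+1}-F_j|\le h_j$, so $F_j$ converges uniformly to a symmetric function $F$ with $|F-\ell|\le A_1+1$.

Let $H_j$ be the row law of $G_j$. By Lemma 3, $H_j$ and $H_{j+1}$ can be coupled within distance $h_j$. Hence $H_j$ converges weakly to a law $H$ with density between $e^\tau/2$ and $2e^\tau$. By (4), every row of $F$ has law exactly $H$. Set $u=H\circ F$ on $X^*$ and $u(x,x)=0$. Every row of $u$ is uniform, and $u\asymp e^F\asymp\rho^Q$.

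Next let $\theta=\rho(x,x')/\rho(x,y)\le1/2$. For every $j$,
$$|F(x,y)-F(x',y)|\le4h_j+Ch_j^{-21}\theta.$$
If $0<\theta<h_0^{22}$, choose $j$ with $h_j^{44}\le\theta<h_j^{22}$. Otherwise take $j=0$. In both cases the bound is at most $C\theta^{1/44}$. Since $\log H$ is $4$-Lipschitz, the same estimate holds for $\log u$. In particular $u$ is continuous.

Finally take distinct $x,y,z$. By symmetry we may assume $t=u(y,z)/u(x,y)\le1$. Then
$$\log\frac{u(x,z)}{u(x,y)}\le C_1t^{1/(44Q)}.$$
If $\rho(y,z)\le\rho(x,y)/2$, this is the estimate just proved. Otherwise $t\ge c$, and it follows from $u(x,z)\le Cu(x,y)$. For $D\ge D_0:=\max(44Q,2C_1)$ we obtain
$$\frac{\sigma(x,z)}{\sigma(x,y)}\le\exp\big(\tfrac12t^{1/D}\big)\le1+t^{1/D}.$$
This is the triangle inequality. ∎

The proofs of the lemmas use the following two constructions.

**Repair along triangles.** Let $w:X\times X\to[0,1]$ be symmetric, and define $T(x)$ from $w$ as in (5). Suppose $\inf T>0$. Given a bounded row error $\varphi(x)$, put $g=\varphi/T$ and
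$$R(x,y)=w(x,y)\int w(y,z)\,w(z,x)\,\big(g(x)+g(y)-g(z)\big)\,d\mu(z).\tag{6}$$
Then $R$ is symmetric and vanishes wherever $w$ does. When we integrate in $y$, the terms $g(y)$ and $g(z)$ cancel. Hence
$$\int R(x,y)\,d\mu(y)=\varphi(x).\tag{7}$$
In our applications these functions are locally Lipschitz in a parameter $\tau$, and $w$ vanishes for $\rho>Cr$. The product rule gives, almost everywhere,
$$|\partial_\tau T|\le Cr^{2Q}\|\partial_\tau w\|_\infty,\qquad|\partial_\tau R|\le Cr^Q\big(\|\partial_\tau g\|_\infty+\|g\|_\infty\|\partial_\tau w\|_\infty\big).\tag{8}$$
The same bounds hold with Lipschitz constants in $x$ in place of $\tau$-derivatives.

**A random field on pairs.** This construction needs only the doubling property. Fix $0<s\le1/32$. For each dyadic $r\le1$, take a maximal $sr$-separated set $N_r$. For $z\in N_r$ let
$$\psi_z(x)=\min\{1,(2-\rho(x,z)/(sr))_+\}.$$
An *index* is $i=(r,\{z,z'\})$ with $z,z'\in N_r$ and $r/4\le\rho(z,z')\le2r$. With independent $\xi_i$, uniform on $[0,1]$, put
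$$\beta_i(x,y)=\psi_z(x)\psi_{z'}(y)+\psi_z(y)\psi_{z'}(x),\qquad U=2\operatorname{dist}\Big(\sum_i\xi_i\beta_i,\ \mathbb Z\Big).$$
We say that $i$ *influences* $(x,y)$ if $\beta_i(x,y)\ne0$. This forces $r/8\le\rho(x,y)\le3r$, so at most $C$ indices influence any pair. The field $U$ is symmetric and has three further properties.

**(U1)** Each $U(x,y)$ is uniform on $[0,1]$, because $\beta_i(x,y)=1$ for some $i$. For every outcome, $[U]\le C/s$.

**(U2)** If an index influences both $(x,y)$ and $(x,y')$, then $\rho(y,y')\le32s\rho(x,y)$. Indeed, $\psi_z$ and $\psi_{z'}$ have disjoint supports, each of diameter at most $4sr$.

**(U3)** A *site* is a pair $(r,z)$, where $r\le2$ is dyadic and $z$ belongs to a fixed maximal $r$-separated set. Suppose each site has an event that is closed in the product topology on $(\xi_i)$. Suppose this event depends only on the values of $U$ at pairs in $B(z,Kr)$ at distance at least $r/K$. There is $p_0(K)>0$, independent of $s$, such that if each event fails with probability at most $p_0(K)$, then some outcome satisfies them all.

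To prove (U3), note that two sites sharing an index have comparable scales and lie within distance $C(K)r$ of each other. So each site shares indices with at most $C(K)$ others. The local lemma handles every finite family of sites, and compactness of the product space handles all of them.

*Proof of Lemma 1.* For $0<r\le1$, let $p_r(x,z)$ be $(3-\rho(x,z)/r)_+$, normalized to have integral one in $z$. Put
$$S_r(x,y)=\int\frac{p_r(x,z)\,p_r(y,z)}{\int p_r(x',z)\,d\mu(x')}\,d\mu(z).$$
The denominator is comparable to $1$. The kernel $S_r$ is symmetric, and its rows integrate to one. It is at most $Cr^{-Q}$, is at least $cr^{-Q}$ for $\rho\le r$, and vanishes for $\rho\ge6r$. It is $Cr^{-Q-1}$-Lipschitz in each variable.

Let $K$ be large. In this proof, $c$ and $C$ do not depend on $K$. Write $t=e^\tau$ and $r=r(t)=\min(Kt,1)^{1/Q}$. For $t\le1/K$ set
$$I(x,y,t)=\int_0^tS_{r(v)}(x,y)\,dv.$$
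Integrating the bounds on $S_r$ gives $[I]\le C/K$ and
$$\frac cK\log_+\frac r\rho\ \le\ I\ \le\ \frac CK\log_+\frac{6r}\rho.\tag{9}$$
Let $G'=\min(I,1)$ for $t\le1/K$, and extend it affinely in $t$ so that $G'=1$ at $t=1$. By (9), as a distribution function in $\tau$ it is supported in
$$J=[\ell-A_1,\ell+A_1]\cap(-\infty,0]$$
for some $A_1=A_1(K)\ge1$.

Consider the row error $\int G'\,d\mu(y)-t$. For $t<1/K$, its $t$-derivative is $-\int S_r\mathbf 1\{I\ge1\}\,d\mu(y)$. By (9), this is at most $\delta:=Ce^{-cK}$ in absolute value. On $[1/K,1]$ the error is affine and ends at zero, so the same bound holds there.

Let $G''$ be the mixture that gives weight $\delta e^{-A_1}$ to the uniform law on $J$ and the remaining weight to $G'$. The row integral of the uniform part, and its $\tau$-derivative, are at most $Ce^{A_1}t$. Hence $\varphi=\int G''\,d\mu(y)-t$ satisfies
$$|\varphi|+|\partial_\tau\varphi|\le C\delta t,\qquad\varphi=0\text{ at }\tau=0.$$

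Take $w=\chi(\rho/r)$, where $\chi:\mathbb R\to[0,1]$ is Lipschitz, equals $1$ on $[2c_1,1/2]$, and vanishes outside $[c_1,1]$. If the constant $c_1$ is small, at least half of the pairs $y,z\in B(x,r/4)$, by measure, form with $x$ a triangle whose sides are all at least $2c_1r$. Thus $T\ge cr^{2Q}\ge ct^2$.

Where $w>0$, (9) gives $I(x,y,\min(t,1/K))\le1/2$. Therefore $\partial_\tau G''\ge ctr^{-Q}$ there. On the other hand, (8) shows that the repair (6) satisfies $|\partial_\tau R|\le C\delta tr^{-Q}$. Also $\partial_\tau R=0$ almost everywhere on $\{w=0\}$.

Fix $K$ so large that $|\partial_\tau R|\le\frac12\partial_\tau G''$, and set $G_0=G''-R$. Since $R$ vanishes outside $J$ and at $\tau=0$, this is a distribution function on $J$. Its density is at least $\delta e^{-A_1}/(4A_1)$. By (7), its rows integrate to $e^\tau$. By (3) and (8), $[G_0]\le C(K)$. Finally, $w>0$ implies $\tau\in J$, which gives (B4) with $\eta=c$. None of these bounds depends on $h$, so the lemma follows. ∎

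*Proof of Lemma 2.* Let $q_{xy}:[0,1]\to J(x,y)$ be the inverse of $G(x,y,\cdot)$. It is $1/\lambda$-Lipschitz. Take the field $U$ with $s=h^{20}$, and put
$$F(x,y)=q_{xy}(U(x,y)).$$

Suppose two distribution functions satisfying (B1) differ by at most $\Delta<1/2$. We claim that their quantiles $q<q'$ at a common level $v$ differ by at most $\Delta/\lambda$. If one of the two supports contains both $q$ and $q'$, this follows from the density bound. Otherwise, evaluating at $q$ and $q'$ gives $v\le\Delta$ and $1-v\le\Delta$, which is impossible.

Together with (B2) and (U1), this gives $[F]\le Ch^{-21}$ for every outcome. When (B2) only gives $\Delta\ge1/2$, we use $|F-\ell|\le A$ instead.

Let $\varepsilon=h^9$. Fix $x$ and $\tau\le0$, write $r=e^{\tau/Q}$, and set
$$Z(x,\tau)=\int\min\{1,(\tau-F(x,y))_+/\varepsilon\}\,d\mu(y).$$
By (B3), $H(\tau-\varepsilon)\le\mathbb EZ\le H(\tau)$.

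If $\tau\in J(x,y)$, then $J(x,y)$ contains $[\tau-h,\tau]$ or $[\tau,\tau+h]$. Hence $\mathbb Ew(x,y)\ge\lambda h/2$. The triangles in (B4) have comparable side lengths. By (U2), for small $h$ their three sides are influenced by disjoint sets of indices. Therefore
$$\mathbb ET\ge\eta(\lambda h/2)^3e^{2\tau}\ge2h^4e^{2\tau}.$$

Only pairs at distance comparable to $r$ contribute randomness to $Z$ or $T$. At most $Cs^{-Q}$ indices influence such pairs containing $x$. Each changes $Z$ by at most $Cs^Qe^\tau$, and $T$ by at most $Cs^Qe^{2\tau}$. At most $Cs^{-2Q}$ further indices influence the sides $(y,z)$, and each changes $T$ by at most $Cs^{2Q}e^{2\tau}$.

By McDiarmid's inequality, $e^{-\tau}Z$ and $e^{-2\tau}T$ are both within $\varepsilon/2$ of their means, except with probability at most
$$4\exp(-c\varepsilon^2s^{-Q})\le4\exp(-ch^{-2}).$$

For a site $(r_0,z_0)$, consider the event that both deviations are at most $\varepsilon$ whenever $x\in B(z_0,r_0)$, $\tau\le0$ and $r_0/2\le e^{\tau/Q}\le r_0$. By (3), the two functions and their means are $Ch^{-30}$-Lipschitz for the distance $\rho(x,x')/r_0+|\tau-\tau'|$. A union bound over a net of $h^{-C}$ points shows that the event fails with probability at most $h^{-C}\exp(-ch^{-2})$. The event is closed, since $Z$ and $T$ are continuous in $(\xi_i)$.

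For small $h$, (U3) gives an outcome that satisfies all these events. It satisfies (5). It also satisfies (4), because
$$\mu\{F(x,\cdot)\le\tau-\varepsilon\}\le Z(x,\tau)\le\mu\{F(x,\cdot)\le\tau\}.$$
For the upper bound in (4) when $\tau>-\varepsilon$, use $1\le H(\tau)+2\varepsilon$. ∎

*Proof of Lemma 3.* Let $\widetilde G(x,y,\cdot)$ be the distribution function of $-|F(x,y)+h\zeta|$. It is supported on $\widetilde J=[F-h,F+h]\cap(-\infty,0]$, an interval of length at least $h$. Its density there is at least $1/(2h)$, and $[\widetilde G]\le Ch^{-22}$.

Let $\widetilde H$ be the distribution function of $-|W+h\zeta|$. Its density at $\tau$ is the average of $H'(-|v|)$ over $v\in[\tau-h,\tau+h]$. So it satisfies the bounds of (B3) with $be^h$ in place of $b$.

Put $E(x,v)=\mu\{F(x,\cdot)\le v\}-H(v)$, which is zero for $v\ge0$. The row error of $\widetilde G$ is
$$\varphi(x,\tau)=\int\widetilde G\,d\mu(y)-\widetilde H(\tau)=\frac1{2h}\int_{\tau-h}^{\tau+h}E(x,v)\,dv-\frac1{2h}\int_{-\tau-h}^{-\tau+h}E(x,v)\,dv.$$
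By (4),
$$|\varphi|\le Ch^9e^\tau,\qquad|\partial_\tau\varphi|\le Ch^8e^\tau,\qquad\varphi(x,0)=0.$$

Apply the repair (6) with the weight $w$ of Lemma 2 and $r=e^{\tau/Q}$. From (5) and (8),
$$|g|\le Ch^5e^{-\tau},\qquad|\partial_\tau g|\le Ce^{-\tau},\qquad|\partial_\tau R|\le C.$$
Moreover, $R$ vanishes for $|\tau-F|\ge h$ and at $\tau=0$. For small $h$, therefore, $\widetilde G-R$ is a distribution function on $\widetilde J$ with density at least $\widetilde\lambda=1/(4h)$. By (7), all its rows integrate to exactly $\widetilde H$.

By (3), the Lipschitz constants in $x$ of $w$, $e^{-\tau}\varphi$ and $e^{-2\tau}T$ are at most $Ch^{-22}/r$. By (5), that of $e^\tau g$ is at most $Ch^{-26}/r$. Since $R$ is supported where $\rho\asymp r$, (8) gives
$$[\widetilde G-R]\le Ch^{-26}\le(h^2)^{-20}.$$
Finally, (5) gives (B4) with $\widetilde\eta=h^4$, and $\widetilde\eta\widetilde\lambda^3=h/64\ge16h^2$ for small $h$. ∎

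Theorem 1 may change distances considerably. If we ask only for the inequality with $C_0=1$, a very small change can be enough. A lower exponent $a$ for $\rho$ is a lower exponent $a/\alpha$ for $\rho^\alpha$, so the threshold in the next theorem is dimension one.

**Theorem 2.** *Let $\mu$ be doubling.*

*(a) If $\mu$ is exactly doubling for a metric $\sigma\asymp\rho^\alpha$, where $\alpha>0$, then $\mu$ has lower exponent $\alpha$.*

*(b) Suppose $0<\alpha<1$ and $\mu$ has a lower exponent $a>\alpha$. For every $\epsilon>0$, there is a metric $\sigma$ with $\rho^\alpha\le\sigma\le(1+\epsilon)\rho^\alpha$ for which $\mu$ is exactly doubling.*

*(c) For every $1<a<2$, the flat two-dimensional torus carries a doubling measure with lower exponent $a$ that is not exactly doubling for any metric $\sigma\asymp\rho$.*

*Proof of (a).* Write $V_\sigma$ for the masses of $\sigma$-balls. Exact doubling with exponent $d'$ gives
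$$V_\sigma(y,R_2)-V_\sigma(y,R_1)\le d'\log(R_2/R_1)\,V_\sigma(y,R_2)\qquad(0<R_1\le R_2).\tag{10}$$
Let $8r\le R\le\operatorname{diam}_\sigma X$. Among the points at $\sigma$-distance at least $R/2$ from $x$, choose a nearest one, $y$. Put $R'=\sigma(x,y)$.

The ball $B_\sigma(x,r)$ lies in the annulus about $y$ with radii $R'\pm2r$. By the choice of $y$, we also have $B_\sigma(x,R'/2)\subset B_\sigma(x,R)$. Hence
$$V_\sigma(x,r)\le C\frac r{R'}V_\sigma(x,3R')\le C\frac rRV_\sigma(x,R'/2)\le C\frac rRV_\sigma(x,R).$$
So $\mu$ has lower exponent $1$ for $\sigma$, and therefore lower exponent $\alpha$ for $\rho$. ∎

*Proof of (b).* Fix $\gamma\in(\alpha,a)$ and a small $h>0$. Put $h_j=2^{-j}h$ and $s_j=h_j^{1/\gamma}$. Let $U_j$ be an outcome of the random field with parameter $s_j$, to be chosen below. Set
$$W=\sum_{j\ge1}h_jU_j\in[0,h],\qquad\sigma=\rho^\alpha e^W.$$

We first check that $\sigma$ is a metric for every choice of outcomes. Take distinct $x,y,z$ with $\theta=\rho(y,z)/\rho(x,y)\le1$. By (U1),
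$$|W(x,z)-W(x,y)|\le\sum_jh_j\min(1,C\theta/s_j)\le\delta\theta^\alpha,\qquad\delta=Ch^{1-\alpha/\gamma}.$$
For small $h$ it follows that
$$\frac{\sigma(x,z)}{\sigma(x,y)}\le(1+\alpha\theta^\alpha)e^{\delta\theta^\alpha}\le1+(\alpha+4\delta)\theta^\alpha\le1+e^{-h}\theta^\alpha\le1+\frac{\sigma(y,z)}{\sigma(x,y)}.$$

Now let $k_j$ be the density of $\sum_{i>j}h_i\zeta_i$, where the $\zeta_i$ are independent and uniform on $[0,1]$. It is supported in $[0,h_j]$, is at most $2/h_j$, and is $Ch_j^{-2}$-Lipschitz. Put $r=e^{\tau/\alpha}$ and
$$F_j=\alpha\log\rho+\sum_{1\le i\le j}h_iU_i,\qquad M_j(x,\tau)=\int k_j(\tau-F_j(x,y))\,d\mu(y).$$
Only points with $r/2\le\rho(x,y)\le r$ contribute. Thus $M_j=0$ for $r>2$, and $M_0\le(2/h)V(x,r)$. The mean of $M_j$ over $U_j$ is $M_{j-1}$.

Let $K=3/h$ and $\kappa=a/\gamma-1>0$. We choose $U_1,U_2,\dots$ successively so that, for all $x$ and $\tau$,
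$$M_j\le M_{j-1}+h_j^{\kappa/3}KV(x,r).\tag{11}$$
For small $h$ we have $\sum_jh_j^{\kappa/3}\le1/3$, so these inequalities keep $M_j\le KV(x,r)$.

Suppose $U_1,\dots,U_{j-1}$ have been chosen, and fix $(x,\tau)$. Split the integral defining $M_j$ over the Voronoi cells of a maximal $s_jr$-separated set. By the lower exponent, each term lies between $0$ and
$$Ch_j^{-1}s_j^aV(x,r)=Ch_j^\kappa V(x,r).$$
By (U2), the terms fall into at most $C$ classes, each consisting of independent variables. The means in a class sum to at most $KV(x,r)$, so the variances sum to at most $Ch_j^\kappa KV(x,r)^2$.

Apply Bernstein's inequality in each class. For any fixed $c_1>0$, it gives
$$\mathbb P\big(M_j-M_{j-1}>c_1h_j^{\kappa/3}KV(x,r)\big)\le C\exp(-ch_j^{-\kappa/3}).$$
On a site, $V(x,r)$ varies by a bounded factor. By (3), $M_j$ and $M_{j-1}$ are Lipschitz there, with constant at most $h_j^{-C}V(x,r)$. A net of $h_j^{-C}$ points and (U3) now give (11), as in Lemma 2.

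The measures $M_j(x,\tau)\,d\tau$ converge weakly to the law of $\log\sigma(x,\cdot)$. Hence $\tau\mapsto V_\sigma(x,e^\tau)$ is absolutely continuous, with derivative at most
$$KV(x,r)\le CKV(x,r/2)\le CKV_\sigma(x,e^\tau).$$
Integrating its logarithmic derivative gives (1) for $\sigma$, with $C_0=1$ and exponent $CK$. It remains to take $e^h\le1+\epsilon$. ∎

*Proof of (c).* Let $\gamma=2-a$, and work on $\mathbb R^2/\mathbb Z^2$. Take a countable dense set of norms whose unit balls lie in the disc of radius $1/4$. Let $(N_n,\delta_n)$ list every pair consisting of such a norm and the reciprocal of a positive integer, each pair infinitely often. Put
$$\Sigma_n=\{N_n=1\}+\mathbb Z^2,\qquad w_n=c_n\max\{\delta_n,\operatorname{dist}(\cdot,\Sigma_n)\}^{-\gamma},$$
where $c_n$ makes the mean of $w_n$ equal to one.

For $t\le r$, the $t$-neighbourhood of a convex curve meets a disc of radius $r$ in area at most $Ctr$. Hence $c_n\asymp1$, and for $r\le2$ the average of $w_n$ on $B(x,r)$ is comparable to $\max\{\delta_n,r,\operatorname{dist}(x,\Sigma_n)\}^{-\gamma}$. The constants depend only on $\gamma$.

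Let $\mu_n$ have density $\Pi_n(x)=\prod_{i\le n}w_i(m_ix)$, with $m_1=1$. Choose each integer $m_{n+1}$ so large that:

- $\Pi_n$ varies by a factor of at most $2$ on discs of radius $10/m_{n+1}$;
- $|\log(\mu_{n+1}(B)/\mu_n(B))|\le2^{-n}$ for all discs $B$ of radius at least $\delta_n/m_n$;
- $m_{n+1}\delta_n/m_n\ge L$, where $L$ is a large constant.

The second condition can be met because $w_{n+1}(m\,\cdot)$ tends weakly to $1$ as $m\to\infty$. Let $\mu$ be a normalized weak limit point of the $\mu_n$.

Let $1/m_{n+1}\le r\le1/m_n$. By the second condition, $\mu(B(x,r))\asymp\mu_{n+1}(B(x,r))$. Covering by discs of radius comparable to $1/m_{n+1}$, and using the first condition and the averages above, we get
$$V(x,r)\asymp\mu_n(B(x,r))\asymp r^2\,\Pi_{n-1}(x)\max\{\delta_n,\ m_nr,\ \operatorname{dist}(m_nx,\Sigma_n)\}^{-\gamma}.\tag{12}$$
So $\mu$ is doubling. Within each of these ranges of $r$, the ratio $V(x,r)/r^{2-\gamma}$ is increasing up to a constant factor. Across a whole range it grows by a factor of at least $cL^\gamma\ge1$. Thus $\mu$ has lower exponent $a$.

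Suppose $\mu$ is exactly doubling for some $\sigma\asymp\rho$. From here on, constants may depend on $\sigma$. By Kirchheim's metric differentiation theorem [18], there are a point $x_0$ and a norm $N$ such that
$$\sigma(x,y)=N(x-y)+o(|x-x_0|+|y-x_0|).$$
Rescale $\sigma$ so that the unit ball of $N$ lies in the disc of radius $1/8$.

Fix $\delta$, the reciprocal of a large integer. Take $n$ large with $\delta_n=\delta$ and $|N_n-N|\le\delta N$. Choose $x\in\mathbb Z^2/m_n$ within distance $1/m_n$ of $x_0$. Let $\mathcal A$ be the $\delta/m_n$-neighbourhood of the curve $x+\{N_n=1\}/m_n$.

On $\mathcal A$ we have $|m_n\sigma(x,\cdot)-1|\le C\delta$. So (10) gives $\mu(\mathcal A)\le C\delta\,V(x,1/m_n)$. But $\mathcal A$ contains at least $c/\delta$ disjoint discs of radius $\delta/m_n$ centred on the curve. So (12) gives $\mu(\mathcal A)\ge c\delta^{1-\gamma}V(x,1/m_n)$. For small $\delta$ this is a contradiction. ∎

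We can now say which spaces carry the geometry of [1].

**Corollary 1.** *Let $X$ be a compact metrizable space with at least two points. The following are equivalent, all measures having full support:*

1. *$X$ has finite topological dimension and no isolated point;*
2. *some compatible metric on $X$ carries an exactly doubling measure;*
3. *some compatible metric on $X$ carries a $D$-uniform measure for some $D$.*

*In statement 3, every $D$ above a bound depending only on $\dim X$ is possible.*

*For a given $(X,\rho,\mu)$, the following are also equivalent:*

4. *$\mu$ is doubling and $X$ is uniformly perfect;*
5. *$\mu$ is exactly doubling for a metric quasisymmetric to $\rho$;*
6. *$\mu$ is $D$-uniform, for some $D$, for a metric quasisymmetric to $\rho$.*

*Proof.* Assume 1. By the Menger–Nöbeling theorem, $X$ embeds in $\mathbb R^{2\dim X+1}$. There it carries a doubling measure whose constants depend only on $\dim X$ [4], [6, Ch. 13]. This measure has no atoms, so Theorem 1 gives 3.

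Assume 4, and let $a$ be a lower exponent. With $t=\rho(x,y)/\rho(x,z)$, Theorem 1 gives $u(x,y)/u(x,z)\le C\max(t^a,t^d)$. This proves 6.

Clearly 3 implies 2, and 6 implies 5. By Theorem 2(a) with $\alpha=1$, a space with an exactly doubling measure is uniformly perfect. It also has finite Hausdorff dimension, and hence finite topological dimension. So 2 implies 1, and quasisymmetric invariance shows that 5 implies 4. ∎

**Corollary 2.** *In the setting of Theorem 1, fix any $P\in X$. Let $P^*$ be a $\sigma$-closest point to $P$ among $m$ independent draws from $\mu$. Then*
$$\mathbb P\big(\sigma(P,P^*)>r\big)=(1-r^D)^m\qquad(0\le r\le1).$$
*If $f$ is $L$-Lipschitz for the original metric $\rho$, then $\mathbb E|f(P^*)-f(P)|\le CLm^{-1/d}$, with the original exponent $d$.*

*Proof.* The values $u(P,P_i)$ are independent and uniform, which gives the first claim. By (1) and Theorem 1, $\rho(x,y)^d\le C_0V(x,\rho(x,y))\le Cu(x,y)$. Finally,
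$$\mathbb E\,u(P,P^*)^{1/d}=\frac{\Gamma(1+1/d)\,m!}{\Gamma(m+1+1/d)}\le Cm^{-1/d}.\qquad∎$$

## V. Conclusion

Every non-atomic doubling meta distribution has a metric in which the doubling condition of [1] is an identity. In that metric, population neighbour ranks are symmetric and the distance to the closest point has the same law at every target. The regression rate $m^{-1/d}$ is preserved.

These are existence results. The new metric depends on $\mu$, and we have not estimated it from samples. We have also not determined the least possible exponent $D$, or whether lower exponent exactly $\alpha$ suffices in Theorem 2(b).
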